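\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\title{A Li\'enard theorem for statically decoupled MIMO Lur'e oscillators\\
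with application to strongly coupled heterogeneous networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives linear matrix inequalities under which a Lur'e system, of any order and with any number of sigmoidal nonlinearities, behaves like a Li\'enard oscillator. Either all trajectories converge to the origin, or there is exactly one periodic orbit, which is exponentially stable and attracts almost every trajectory. The linear part must be stable, with a diagonal DC gain that excludes further equilibria, and each sigmoid must be steepest at the origin. Only the slope bounds of the sigmoids enter the test. We also show that $2$-dominance alone permits arbitrarily many stable limit cycles. The test leads to convex sufficient conditions for synthesis, a separation principle with no constraint on the observer rate, and an explicit strong-coupling threshold above which a heterogeneous mass--spring--damper network has at most one rhythm.
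\end{abstract}

\section{Introduction}

A clock or a pattern generator should settle on the same oscillation however it is started. In the plane, this is the content of Li\'enard's theorem and its descendants~\cite{SV,Massera}. In higher dimension, the most tractable global tools are Smith's extension of Poincar\'e--Bendixson theory~\cite{Smith80,Smith87,Sanchez} and dominant system theory~\cite{FS,MFS}. They have led to design methods based on linear matrix inequalities (LMIs)~\cite{SKW,CF}. Kawano and Forni~\cite{KF} recently extended these methods to state-dependent rates and to multiple-input multiple-output (MIMO) Lur'e systems. Their conditions make almost every trajectory converge to \emph{some} periodic orbit. They do not say how many such orbits exist or whether they are exponentially stable, a limitation of dominance already noted in~\cite[Remark~5.1]{MFS}.

We first show that the gap is real. With a single $\tanh$ nonlinearity, the design conditions of~\cite{KF} allow arbitrarily many stable limit cycles. We then close the gap for stable linear parts with diagonal DC gain and sigmoids that are steepest at the origin. The DC gain is automatically diagonal for a single channel, and also for velocity feedback through any number of channels. The test asks for two solutions of the dominance LMI per channel, coupled by one further inequality. Together with the rank condition of~\cite{KF}, it implies that the closed loop either comes to rest or has one exponentially stable, almost globally attracting limit cycle. The linearization at the origin decides which. The sigmoids may be asymmetric and may differ between channels, and the loop need not be near a bifurcation.

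The underlying property is a time-varying form of a root locus rule: more gain moves the two dominant poles to the right. We construct a vector field whose Lie bracket with the closed loop is a nonnegative combination of fixed matrices applied to the velocity, one matrix per channel. The root locus property makes all these terms point to the same side of any periodic orbit. This determines the Floquet multiplier that dominance leaves undecided.

The use of a scaling field goes back to Massera~\cite{Massera}, and Lie brackets are used to test planar limit cycles in~\cite{GS}. Scaling also gives uniqueness for scalar delay equations~\cite{Cao}. For feedback systems of high order, global convergence to one cycle is known near a bifurcation of passive loops~\cite{SS}. Bifurcations are combined with dominance for rhythm design in~\cite{JF}. Convex certificates exist for a given cycle of a relay loop~\cite{GMD}, and for a given vector field on an invariant region without equilibria~\cite{MS}. For heterogeneous Van der Pol networks, sufficiently strong coupling gives a locally stable cycle and semi-global practical synchronization~\cite{LS18,LS20}. In contrast, our test is global in the state, needs no knowledge of the orbit, and covers a whole class of nonlinearities at once, as an absolute stability criterion does.

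Section~\ref{sec:problem} states the problem. Section~\ref{sec:dom} describes what dominance does and does not give. Section~\ref{sec:state} contains the main theorem and the LMIs for analysis and synthesis. Output feedback is treated in Section~\ref{sec:output} and networks in Section~\ref{sec:net}. Section~\ref{sec:open} lists the remaining restrictions. The appendices contain the proofs.

\emph{Notation:} We write $\He(M)=M+M^\top$, and $\prec,\preceq$ for the usual order on symmetric matrices. A symmetric $n\times n$ matrix has \emph{inertia $2$} if it has two negative and $n-2$ positive eigenvalues. The Euclidean norm and its induced norm are both $|\cdot|$, and $\mathrm{j}=\sqrt{-1}$. Periodic orbits are nonconstant. One is \emph{exponentially stable} if $n-1$ of its Floquet multipliers lie in the open unit disc.

\section{Problem Formulation}\label{sec:problem}

As in~\cite{KF}, the plant $\dot x=A_0x+Bv$, $y=Cx$, with $x\in\R^n$, $n\ge2$, and $v\in\R^m$, is driven by $v=K_{\rm pre}x+\varphi(u)$, $u=Kx$. With $A:=A_0+BK_{\rm pre}$, the closed loop is
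\begin{equation}\label{eq:loop}
\dot x=f(x):=Ax+B\varphi(Kx)=Ax+\sum_{i=1}^m b_i\varphi_i(k_ix),
\end{equation}
where $b_i$ are the columns of $B$ and $k_i$ the rows of $K$. Slope bounds $\overline\theta_i>0$ are given.

\begin{assumption}\label{as:phi}
Each $\varphi_i:\R\to\R$ is bounded and of class $C^1$, with $\varphi_i(0)=0$ and $0\le\varphi_i'\le\overline\theta_i$. Its slope is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$, and $\varphi_i'(u)<\varphi_i'(0)$ for $u\ne0$.
\end{assumption}

\begin{assumption}\label{as:lin}
The matrix $A$ is Hurwitz, the DC gain $-KA^{-1}B=\diag(d_1,\dots,d_m)$ is diagonal, and $d_i\overline\theta_i<1$ for all $i$.
\end{assumption}

Let $\Theta:=\prod_i[0,\overline\theta_i]$ and $J(\theta):=A+B\diag(\theta)K$. We write $J_0$ for the Jacobian of $f$ at the origin. Under these assumptions, $g_i(u):=u-d_i\varphi_i(u)$ is an increasing diffeomorphism of $\R$ that fixes $0$, and
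\begin{subequations}\label{eq:ids}
\begin{gather}
k_iA^{-1}f(x)=g_i(k_ix),\qquad \det J(\theta)=\det A\prod_i(1-d_i\theta_i),\label{eq:ids1}\\
J(\theta)A^{-1}b_i=(1-d_i\theta_i)b_i,\qquad k_iA^{-1}J(\theta)=(1-d_i\theta_i)k_i.\label{eq:ids2}
\end{gather}
\end{subequations}
Thus the origin is the only equilibrium, and $d_i\overline\theta_i<1$ is the rank condition of~\cite[Corollary~4.3]{KF}. For $m=1$, Assumption~\ref{as:lin} adds nothing to the hypotheses of that paper. For $m\ge2$, static decoupling is a restriction, which is linear in $K$. It holds with all $d_i=0$ when $u$ is a vector of velocities, that is, when $K=K'A$ with $K'B=0$.

We say that a system has a \emph{unique rhythm} if it has exactly one periodic orbit, this orbit is exponentially stable, the origin is hyperbolic with a stable manifold of codimension two, and every trajectory outside that manifold converges to the orbit.

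\begin{problem}\label{prob}
Find computable conditions on $A$, $B$, $K$ and $\overline\theta$ under which \eqref{eq:loop} has a unique rhythm for every $\varphi$ that satisfies Assumption~\ref{as:phi} and gives $J_0$ an eigenvalue with positive real part.
\end{problem}

\section{Dominance and Its Limits}\label{sec:dom}

We use dominance with gain-dependent rates, as introduced in~\cite{KF}.

\begin{definition}
A symmetric matrix $X$ of inertia $2$ is a \emph{dominance certificate} if, for each vertex $\theta$ of $\Theta$, there is a rate $\lambda(\theta)\ge0$ such that
\begin{equation}\label{eq:dom}
\He\big(X(J(\theta)+\lambda(\theta)I)\big)\prec0 .
\end{equation}
\end{definition}

A \emph{gain signal} is a continuous periodic map $\theta:\R\to\Theta$, possibly constant. It defines the linear system
\begin{equation}\label{eq:var}
\dot\xi=J(\theta(t))\xi .
\end{equation}
The next two lemmas adapt known facts~\cite{Smith80,FS} to variable rates. In both, $X$ is a dominance certificate and $V(\xi):=\xi^\top X\xi$.

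\begin{lemma}\label{lem:split}
For each gain signal there is $r\in(0,1]$ such that two Floquet multipliers of \eqref{eq:var} have modulus larger than $r$ and the other $n-2$ have modulus smaller than $r$. Let $E(t)$ and $F(t)$ be the corresponding spectral subspaces of the monodromy matrix based at $t$. Then $V$ is negative definite on $E(t)$ and positive definite on $F(t)$.
\end{lemma}

The \emph{dominant projection} $\Pi(t)$ is the projection onto $E(t)$ along $F(t)$. It does not depend on the certificate. For constant $\theta$, it is the spectral projection for the two rightmost eigenvalues $s_1,s_2$ of $J(\theta)$. The other eigenvalues are stable, so Assumption~\ref{as:lin} and \eqref{eq:ids1} give $s_1s_2>0$. Hence $s_1$ and $s_2$ are both stable, both unstable, or equal to $\pm\mathrm{j}\omega$ with $\omega>0$.

\begin{lemma}\label{lem:plane}
Under Assumptions~\ref{as:phi} and~\ref{as:lin}, all trajectories of \eqref{eq:loop} are bounded in forward time, and the union $\cA$ of the trajectories that are bounded on $\R$ is compact. Distinct points $x,x'\in\cA$ satisfy $V(x-x')<0$. Any linear map $P:\R^n\to\R^2$ such that $V$ is positive definite on $\ker P$ is injective on $\cA$, with a Lipschitz inverse. Every nonempty compact invariant set contains the origin or a periodic orbit.
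\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lem}. Dominance puts no bound on the number of periodic orbits, even for the most common sigmoid.

\begin{proposition}\label{prop:many}
For every integer $p\ge1$ there is a loop \eqref{eq:loop} with $m=1$, $\varphi=\tanh$ and $\overline\theta_1=1$ that satisfies Assumption~\ref{as:lin}, has a dominance certificate with $\lambda(0)=1$ and $\lambda(1)=0$, and has at least $p$ exponentially stable periodic orbits.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:many}.
\end{proof}

These loops satisfy all hypotheses of~\cite[Corollary~4.3]{KF}. Problem~\ref{prob} therefore requires a further property.

\section{Unique Rhythms by State Feedback}\label{sec:state}

\subsection{Theoretical Conditions for Uniqueness}

For weights $\kappa_i>0$, we attach to channel $i$ the matrices
\begin{equation}\label{eq:BC}
\cB_i:=\begin{bmatrix}b_i&A^{-1}b_i\end{bmatrix}\in\R^{n\times2},\qquad
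\cC_i:=\begin{bmatrix}k_i\\-\kappa_ik_iA^{-1}\end{bmatrix}\in\R^{2\times n}.
\end{equation}

\begin{definition}
The loop is \emph{gain monotone} if it has a dominance certificate and there are $\kappa_1,\dots,\kappa_m>0$ such that, for every gain signal, every $t$ and every $i$,
\begin{equation}\label{eq:gm}
\He\big(\cC_i\Pi(t)\cB_i\big)\succ0 .
\end{equation}
\end{definition}

The name comes from constant gains. First-order perturbation of the dominant eigenvalues gives
\begin{equation}\label{eq:trace}
\frac{\partial}{\partial\theta_i}(s_1+s_2)=k_i\Pi b_i ,
\end{equation}
which is the first diagonal entry of $\cC_i\Pi\cB_i$. By \eqref{eq:ids2}, the second diagonal entry is a positive multiple of the derivative of $1/s_1+1/s_2$. Thus \eqref{eq:gm} extends to time-varying gains the crossing rule that the describing function method uses to predict a stable cycle~\cite{GV}. It involves only the linear part and the slope bounds.

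\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:lin} holds and that the loop is gain monotone. Then the following holds for every $\varphi$ that satisfies Assumption~\ref{as:phi}.
\begin{enumerate}
\item[(i)] If $J_0$ has no eigenvalue with positive real part, then all trajectories of \eqref{eq:loop} converge to the origin.
\item[(ii)] Otherwise \eqref{eq:loop} has a unique rhythm. On the periodic orbit, each $u_i$ has exactly two zeros per minimal period, and both are simple.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Part (i) excludes oscillations that coexist with a stable equilibrium. The last statement of (ii) says that all channels are locked one-to-one.

\subsection{Verification and Synthesis by LMIs}

Condition \eqref{eq:gm} ranges over infinitely many signals. However, by Lemma~\ref{lem:split}, every dominance certificate confines both $E(t)$ and $F(t)$ for all signals at once. We use one certificate to confine $E(t)$ and another to confine $F(t)$.

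\begin{theorem}\label{thm:lmi}
Suppose that for each $i$ there are dominance certificates $X_i$ and $Y_i$, a weight $\kappa_i>0$ and a $2\times2$ matrix $R_i\succ0$ such that
\begin{equation}\label{eq:couple}
\begin{bmatrix}
X_i-Y_i&\cC_i^\top+Y_i\cB_i\\
\cC_i+\cB_i^\top Y_i&-\cB_i^\top Y_i\cB_i-R_i
\end{bmatrix}\succeq0 .
\end{equation}
Then $\He(\cC_i\Pi(t)\cB_i)\succeq R_i$ for every gain signal. Hence the loop is gain monotone and, under Assumption~\ref{as:lin}, the conclusions of Theorem~\ref{thm:main} hold.
\end{theorem}

This theorem and the two corollaries below are proved in Appendix~\ref{app:lmi}. For fixed rates, which may differ between certificates, \eqref{eq:dom} and \eqref{eq:couple} are finitely many LMIs in $X_i$, $Y_i$, $R_i$ and $\kappa_i$. They solve Problem~\ref{prob}.

For $n=2$ and $m=1$, the signal $u$ obeys the Li\'enard equation
\[
\ddot u-\big(\tr A+k_1b_1\varphi_1'(u)\big)\dot u+(\det A)\,g_1(u)=0 .
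\]
In this case the test loses nothing.

\begin{corollary}\label{cor:planar}
Let $n=2$ and $m=1$. If Assumption~\ref{as:lin} holds and $J(\overline\theta_1)$ is not Hurwitz, then the conditions of Theorem~\ref{thm:lmi} are feasible.
\end{corollary}

Inequality \eqref{eq:couple} is affine in $K$ when the weights are fixed. The same is true of the circle criterion form of dominance~\cite{MFS} when its multiplier is fixed. This gives a synthesis procedure with no change of variables.

\begin{corollary}\label{cor:syn}
Let $A$ be Hurwitz, with two eigenvalues $a_1,a_2$ to the right of the line $\operatorname{Re}s=-\gamma$ and the others to its left. Fix weights $\kappa_i>0$ and diagonal matrices $T_i,T_i'\succ0$. Suppose that $K$, symmetric matrices $X_i,Y_i$, and $R_i\succ0$ satisfy the DC gain conditions of Assumption~\ref{as:lin}, inequality \eqref{eq:couple}, and
\begin{gather}
\begin{bmatrix}
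\He\big(X(A+\gamma I)\big)&XB+K^\top\diag(\overline\theta)T\\
B^\top X+T\diag(\overline\theta)K&-2T
\end{bmatrix}\prec0\quad\text{for }(X,T)=(X_i,T_i),\ (Y_i,T_i'),\label{eq:circle}\\
\sum_i\overline\theta_i(R_i)_{11}>-2(a_1+a_2).\label{eq:unst}
\end{gather}
Then \eqref{eq:loop} has a unique rhythm for every $\varphi$ that satisfies Assumption~\ref{as:phi} with $\varphi_i'(0)=\overline\theta_i$ for all $i$.
\end{corollary}

All these constraints are jointly affine in $K$, $X_i$, $Y_i$ and $R_i$. Linear restrictions on $K$, such as a sparsity pattern or the static output structure $K=K_yC$, therefore keep the problem convex.

\begin{example}
The test can hold in any dimension and at every gain. Take an undirected network of first-order lags with a sigmoid and integral action at one node,
\[
\dot w=-Mw+e_1\big(\varphi_1(w_1)-\beta z\big),\qquad\dot z=\beta w_1,
\]
where $M=M^\top\succ0$ and $\beta>0$. Let $M'$ be $M$ without its first row and column, and suppose that $M_{11}<\lambda<\lambda_{\min}(M')$ for some $\lambda$. The linear part is Hurwitz, by the energy $|w|^2+z^2$, and $d_1=0$. Write $w=(w_1,w')$ and let $X$ be the matrix of $V=|w'|^2-w_1^2-z^2$. Along \eqref{eq:var},
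\[
\tfrac12\dot V+\lambda V=(M_{11}-\theta-\lambda)w_1^2-\lambda z^2-w'^\top(M'-\lambda I)w',
\]
which is negative definite for all $\theta\ge0$. With $\kappa_1=1$ we have $\cC_1^\top=\cB_1=-X\cB_1$. Thus \eqref{eq:couple} holds with $X_1=Y_1=X$ and $R_1=\diag(1,\beta^{-2})$. Theorem~\ref{thm:main} applies for all $\beta$ and $\overline\theta_1$. By \eqref{eq:trace}, case (ii) occurs exactly when $\varphi_1'(0)$ exceeds a finite threshold.
\end{example}

\section{Output Feedback with an Arbitrary Observer Rate}\label{sec:output}

We now replace the state in the controller by an estimate:
\begin{equation}\label{eq:obs}
v=K_{\rm pre}\hat x+\varphi(K\hat x),\qquad
\dot{\hat x}=A_0\hat x+Bv+L(C\hat x-y).
\end{equation}
The separation principle of~\cite[Theorem~5.1]{KF} requires the estimation error to decay faster than the largest dominance rate, so that the whole loop is $2$-dominant. Once the cycle is known to be exponentially stable, this requirement can be dropped.

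\begin{theorem}\label{thm:obs}
Suppose that \eqref{eq:loop} satisfies the hypotheses of Theorem~\ref{thm:main} and is in case (ii). If $A_0+LC$ is Hurwitz, then the plant with the controller \eqref{eq:obs} has a unique rhythm. On its periodic orbit, $\hat x=x$ and $x$ follows the periodic orbit of \eqref{eq:loop}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:obs}.
\end{proof}

In particular, detectability of $(A_0,C)$ suffices.

\section{Rhythm Uniqueness in Multi-Agent Systems}\label{sec:net}

Consider $N\ge2$ unit masses coupled by dampers and springs:
\begin{equation}\label{eq:net}
\ddot q_i+\delta_i\dot q_i+\omega_i^2q_i=\varphi_i(\dot q_i)-\sum_{l=1}^N\cL_{il}(\dot q_l+\gamma q_l),\qquad i=1,\dots,N .
\end{equation}
Here $\delta_i,\omega_i,\gamma>0$, and $\cL$ is the Laplacian of a connected undirected graph with positive edge weights. At least one agent is actuated. For an actuated agent, $\varphi_i$ satisfies Assumption~\ref{as:phi} with $\overline\theta_i=\varphi_i'(0)$. For the others we set $\varphi_i=0$ and $\overline\theta_i=0$. The agents enter the uniqueness condition through one number:
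\[
\ell:=\max_i\max\{\delta_i,\ \overline\theta_i,\ \omega_i^2/\omega\},\qquad\text{where }\ \omega^2:=\frac1N\sum_i\omega_i^2 .
\]
The graph enters through a mixing time. With $\osc z:=\max_iz_i-\min_iz_i$, this is any $\tau>0$ such that $\osc(e^{-\tau\cL}z)\le e^{-1}\osc z$ for all $z\in\R^N$. If $\lambda_2$ is the algebraic connectivity, then necessarily $\tau\ge1/\lambda_2$. Comparing $\osc$ with the Euclidean norm shows that $\tau=(1+\frac12\ln N)/\lambda_2$ always qualifies.

\begin{theorem}\label{thm:net}
If $\gamma\ge8\ell$ and $40\gamma\tau\le1$, then \eqref{eq:net} satisfies Assumption~\ref{as:lin} and is gain monotone. Hence either all its trajectories converge to the origin or it has a unique rhythm. Let $\Delta:=\frac1N\sum_i(\overline\theta_i-\delta_i)$. The first case occurs if $\Delta<-10\ell\gamma\tau$ and the second if $\Delta>10\ell\gamma\tau$.
\end{theorem}
\begin{proof}
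See Appendix~\ref{app:net}.
\end{proof}

Compared with the high-gain results of~\cite{LS18,LS20}, the conclusion is global and the threshold is explicit. It does not depend on the shapes or saturation levels of the sigmoids, and it involves the graph and its size only through $\tau$. The price is that $\gamma$ must also be large. The constants are not optimized, but dominance needs some lower bound on the coupling. For identical actuated agents with $\lambda_2<\overline\theta_1-\delta_1$, the origin has at least four unstable eigenvalues.

\section{Open Challenges}\label{sec:open}

Three restrictions remain. First, for $m\ge2$ the proof needs a diagonal DC gain, because $k_iA^{-1}\dot x$ must be a function of $u_i$ alone. We do not know an LMI test for general DC gains. Second, each sigmoid must be steepest at the equilibrium, which excludes biased operating points. Third, the conditions are sufficient only. Gain monotonicity is imposed on all gain signals, although only those generated by periodic orbits matter. Proposition~\ref{prop:many} shows that it cannot simply be omitted.

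\section{Conclusion}

For statically decoupled Lur'e systems with sigmoids that are steepest at the origin, one coupling inequality per channel strengthens $2$-dominance to a complete description of the asymptotic behavior. The loop either comes to rest or has one exponentially stable, almost globally attracting limit cycle. The condition can be included in a convex search for the feedback gain, and the resulting oscillation survives any convergent linear observer. In this class, the frequency and the waveform are well-defined functions of the design parameters.

\appendix

\section{Proofs of Lemmas~\ref{lem:split} and~\ref{lem:plane}}\label{app:lem}

Extend $\lambda$ from the vertices to $\Theta$ by multi-affine interpolation. Since $J$ is affine, there is $\varepsilon>0$ such that
\begin{equation}\label{eq:Vdot}
\dot V\le-2\lambda(\theta(t))V-\varepsilon|\xi|^2
\end{equation}
along \eqref{eq:var}, for every continuous $\theta:\R\to\Theta$, periodic or not.

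\emph{Lemma~\ref{lem:split}.} Let $T$ be a period, $\Phi$ the monodromy matrix based at $t$, and $r:=\exp(-\int_0^T\lambda(\theta(s))\,ds)$. Integrating \eqref{eq:Vdot} gives $\Phi^\top X\Phi\prec r^2X$. Evaluation at an eigenvector shows that no eigenvalue has modulus $r$. For $z\ne0$, the sequence $V((\Phi/r)^lz)$, $l\in\mathbb Z$, is strictly decreasing. It tends to $0$ as $l\to\infty$ if $z\in F(t)$, and as $l\to-\infty$ if $z\in E(t)$. This gives the signs of $V$. The inertia of $X$ then gives the dimensions.

\emph{Lemma~\ref{lem:plane}.} Since $A$ is Hurwitz and $\varphi$ is bounded, variation of constants bounds each forward trajectory and bounds $\cA$. The set $\cA$ is closed by continuity of the flow.

The difference of two distinct trajectories in $\cA$ is a bounded nonzero solution of \eqref{eq:var}, with $\theta_i$ a mean slope of $\varphi_i$. If $V\ge0$ at some time, then by \eqref{eq:Vdot} it is positive at all earlier times and grows exponentially in backward time, which is impossible. So $V(x-x')<0$. On the closed cone $\{V\le0\}$, the map $P$ vanishes only at $0$. Hence $|x-x'|\le c|P(x-x')|$ on $\cA$ for some $c$.

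The field $Px\mapsto Pf(x)$ is therefore Lipschitz on $P\cA$, and it extends to a Lipschitz field on $\R^2$. By uniqueness of solutions, $P$ conjugates the flow on $\cA$ to the planar flow on $P\cA$. The last claim follows from the Poincar\'e--Bendixson theorem~\cite[Chapter~VII]{Hartman}: a nonempty compact invariant set of a planar Lipschitz field contains an equilibrium or a periodic orbit. \qed

\section{Proof of Proposition~\ref{prop:many}}\label{app:many}

For small $\epsilon>0$, consider the loop with state $(u,\dot u,w_0,\dots,w_{2p})$ given by
\[
\ddot u+\epsilon\delta\dot u+u=-\tanh u+\epsilon\sum_{i=0}^{2p}c_iw_i,\qquad
\dot w_i=-\nu_iw_i+\tanh u .
\]
For $\delta,\nu_i>0$ its linear part is Hurwitz, and its DC gain is $-1+O(\epsilon)$. So Assumption~\ref{as:lin} holds.

\emph{Choice of parameters.} At $\epsilon=0$ the energy $\cE=\frac12\dot u^2+\frac12u^2+\ln\cosh u$ is conserved. Each level $\cE>0$ is a periodic orbit of the $u$-equation. Its angular frequency $\Omega(\cE)$ is continuous, tends to $\sqrt2$ as $\cE\to0$, and tends to $1$ as $\cE\to\infty$. Choose $0<\cE_1<\dots<\cE_{2p}$ with distinct frequencies in $(1,\sqrt2)$, and put $\cE_0=0$ and $\Omega(0)=\sqrt2$.

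On the level $\cE$, let $w$ be the periodic solution of $\dot w=-\nu w+\tanh u$. Since $\tanh u=-\ddot u-u$, Parseval's identity gives
\[
I_\nu(\cE):=\frac{\oint\dot uw\,dt}{\oint\dot u^2\,dt}
=-\sum_{l\ge1}\pi_l\frac{l^2\Omega^2-1}{\nu^2+l^2\Omega^2},
\]
where $\pi_l$ is the fraction of the power of $\dot u$ in its $l$th harmonic. We have $\pi_1>0$, because $u$ is positive on one half period and negative on the other. Put $I_\nu(0):=-1/(\nu^2+2)$.

As a meromorphic function of $\nu$, each $I_\nu(\cE_l)$ has exactly one pole on the segment $\mathrm{j}[1,\sqrt2]$, namely $\mathrm{j}\Omega(\cE_l)$. These $2p+1$ functions are therefore linearly independent on $(1,\infty)$. Hence there are $\nu_i>1$ and $c_i\in\R$ such that $\mathcal M:=\sum_ic_iI_{\nu_i}$ equals $3$ at $\cE_0,\cE_1,\cE_3,\dots,\cE_{2p-1}$ and $0$ at $\cE_2,\cE_4,\dots,\cE_{2p}$. By Sard's theorem, choose $\delta\in(1,2)$ to be a regular value of the smooth function $\mathcal M$ on $(0,\infty)$. Then $\mathcal M-\delta$ has a zero with negative derivative in each of the $p$ intervals $(\cE_{2l-1},\cE_{2l})$.

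\emph{Stable cycles.} On the section $u=0$, $\dot u>0$, use the coordinates $(\cE,z)$, where $z$ is the deviation of $w$ from its unperturbed periodic value. Since $\dot\cE=\epsilon\dot u(\sum_ic_iw_i-\delta\dot u)$, the return map is smooth and has the form
\[
(\cE,z)\mapsto\big(\cE+\epsilon a(\cE,z,\epsilon),\ \diag(e^{-2\pi\nu_i/\Omega(\cE)})z+O(\epsilon)\big),
\qquad a(\cE,0,0)=(\mathcal M(\cE)-\delta)\oint\dot u^2dt .
\]
By the implicit function theorem, each of the $p$ zeros continues to a fixed point with $z=O(\epsilon)$. One multiplier is $1+\epsilon\,\partial_\cE a+O(\epsilon^2)$ and the others are close to $e^{-2\pi\nu_i/\Omega}$. For small $\epsilon>0$, all lie in the open unit disc.

\emph{Certificate.} The eigenvalues of $J(1)$ near $\pm\mathrm{j}\sqrt2$ solve $s^2+\epsilon\delta s+2=\epsilon\sum_ic_i/(s+\nu_i)$. Their real part is $\sigma=\frac\epsilon2(\mathcal M(0)-\delta)+O(\epsilon^2)>0$. In the coordinates $(\sqrt2u,\dot u,\sqrt\epsilon\,w)$, the matrices $J(1)$ and $A$ have block diagonal limits as $\epsilon\to0$. The second block of both limits is $-\diag(\nu_i)$, and the first blocks are, respectively,
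\[
\begin{bmatrix}0&\sqrt2\\-\sqrt2&0\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}0&\sqrt2\\-1/\sqrt2&0\end{bmatrix}.
\]
A further similarity, which tends to the identity, makes $J(1)$ block diagonal with first block equal to $\sigma I$ plus a skew-symmetric matrix. In these coordinates $X=\diag(-I_2,I)$ satisfies $\He(XJ(1))\prec0$. It also satisfies $\He(X(A+I))\prec0$ for small $\epsilon$, because this holds in the limit. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a certificate $X$, its form $V$, and weights for which \eqref{eq:gm} holds. Define
\[
\cN_i:=\cB_i\mathcal R\cC_i=\kappa_ib_ik_iA^{-1}+A^{-1}b_ik_i,\qquad
\mathcal R:=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]

\subsection*{Step 1: a corrected scaling field}

Let $\phi_i:=\varphi_i\circ g_i^{-1}$. Its slope at $g_i(u)$ is $\varphi_i'(u)/(1-d_i\varphi_i'(u))$, which is a strictly increasing function of $\varphi_i'(u)$. So $\phi_i'$ has the monotonicity properties in Assumption~\ref{as:phi}, whatever the sign of $d_i$. It follows that
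\[
H_i(g):=\phi_i(g)-g\phi_i'(g)=\int_0^g\big(\phi_i'(s)-\phi_i'(g)\big)\,ds
\]
is continuous and nondecreasing, has the sign of $g$, and is $o(g)$ at $0$. A direct computation gives
\begin{equation}\label{eq:H}
\varphi_i(u)-u\varphi_i'(u)=g_i'(u)H_i(g_i(u)).
\end{equation}
Define $\eta_i(g):=\int_0^1H_i(s^{\kappa_i}g)\,ds$. For $g\ne0$ it lies strictly between $0$ and $H_i(g)$. Taking $s^{\kappa_i}g$ as the variable of integration shows that $\eta_i$ is $C^1$ away from $0$, with
\begin{equation}\label{eq:eta}
\kappa_ig\,\eta_i'(g)=H_i(g)-\eta_i(g).
\end{equation}
Hence $\eta_i'>0$ away from $0$, and $\eta_i$ is $C^1$ on $\R$ with $\eta_i'(0)=0$. Set
\[
h(x):=x+\sum_iA^{-1}b_i\,\eta_i\big(g_i(k_ix)\big).
\]
Along a trajectory of \eqref{eq:loop}, let $J$ be the Jacobian of $f$. By \eqref{eq:H}, $\dot x-Jx=\sum_ib_ig_i'H_i$. Using \eqref{eq:ids2}, then \eqref{eq:eta}, and then \eqref{eq:ids1}, we obtain
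\begin{align}
\frac{d}{dt}h(x)-Jh(x)
&=\sum_ig_i'\big[b_i(H_i-\eta_i)+A^{-1}b_i\,\eta_i'\,\dot u_i\big]\nonumber\\
&=\sum_ig_i'\eta_i'\big[\kappa_ib_ig_i+A^{-1}b_i\dot u_i\big]
=\sum_ig_i'\eta_i'\,\cN_i\dot x .\label{eq:bracket}
\end{align}
Each coefficient $g_i'\eta_i'$ is nonnegative, and it is positive when $u_i\ne0$.

\subsection*{Step 2: a sign rule}

Fix a gain signal and a time. Let $\xi_1,\xi_2$ be a basis of $E$, and let $\psi\ne0$ be a row vector that annihilates $F$ and $\xi_1$. Then $\psi\xi_2\ne0$. We claim that
\begin{equation}\label{eq:sign}
\det\begin{bmatrix}\cC_i\xi_1&\cC_i\xi_2\end{bmatrix}\,\frac{\psi\cN_i\xi_1}{\psi\xi_2}>0 .
\end{equation}
By \eqref{eq:gm}, $\cC_i\Pi\cB_i$ is invertible, so $\cC_i$ maps $E$ bijectively onto $\R^2$. Thus $a:=\mathcal R\cC_i\xi_1\ne0$. The $\xi_2$-coordinate of $\Pi\cB_ia$ is $\psi\cB_ia/\psi\xi_2=\psi\cN_i\xi_1/\psi\xi_2$. Also, $a^\top\cC_i\xi_1=0$, and $a^\top\cC_i\xi_2$ is the determinant in \eqref{eq:sign}. So the left side of \eqref{eq:sign} equals $a^\top\cC_i\Pi\cB_ia$, which is positive.

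\subsection*{Step 3: every periodic orbit is hyperbolic}

Let $x(t)$ be a periodic solution with minimal period $T$, and take the gain signal $\theta_i(t)=\varphi_i'(u_i(t))$. The solution $\dot x$ of \eqref{eq:var} has multiplier $1$, so $\dot x\in E$ by Lemma~\ref{lem:split}. Let $\mu\in\R\setminus\{0\}$ be the other multiplier on $E$. The remaining multipliers lie in the open unit disc.

We first show that all channels induce the same orientation on $E$. Take $P$ as in Lemma~\ref{lem:plane}. It is injective on the plane $E$ of every gain signal. The curve $Px(t)$ is simple, closed and regular. By the Umlaufsatz~\cite[Chapter~VII]{Hartman}, its tangent $P\dot x$ has winding number $\iota\in\{-1,1\}$.

The matrices $U_i(t):=\cC_i(P|_{E(t)})^{-1}$ form a loop in $GL_2(\R)$. The gain signals $s\theta(t)$, $0\le s\le1$, deform this loop to a constant one within $GL_2(\R)$. The deformation is continuous because the spectral gap of Lemma~\ref{lem:split} never closes. Hence $\cC_i\dot x=U_iP\dot x$ has winding number $\iota\operatorname{sign}\det U_i$.

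On the other hand, \eqref{eq:ids1} gives $\cC_i\dot x=(\dot u_i,-\kappa_ig_i(u_i))^\top$. This vector never vanishes, so the zeros of $u_i$ are simple. It crosses the horizontal axis exactly at these zeros, always clockwise. Its winding number is thus minus half their number. We conclude that $u_i$ has exactly two zeros per period and that $\operatorname{sign}\det U_i=-\iota$ for all $i$. In particular, the determinants in \eqref{eq:sign} have the same sign for all $i$.

Now let $\psi(t)\ne0$ solve the adjoint equation $\dot\psi=-\psi J$ and annihilate the invariant hyperplane $F(t)\oplus\R\dot x(t)$. Then $\psi(t+T)=\mu^{-1}\psi(t)$. By \eqref{eq:sign}, the numbers $\psi\cN_i\dot x$ never vanish and have a common sign. Replacing $\psi$ by $-\psi$ if necessary, we have
\begin{equation}\label{eq:orient}
\psi(t)\cN_i\dot x(t)>0\qquad\text{for all $i$ and $t$}.
\end{equation}
Comparing $t$ with $t+T$ shows that $\mu>0$. By \eqref{eq:bracket}, for every $t$,
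\begin{equation}\label{eq:mu}
(\mu^{-1}-1)\,\psi(t)h(x(t))=\int_t^{t+T}\sum_ig_i'\eta_i'\,\psi\cN_i\dot x\,ds>0 .
\end{equation}
Thus $\mu\ne1$. Either the orbit is exponentially stable, or $\mu>1$ and $\psi h(x)<0$ at all its points.

\subsection*{Step 4: every periodic orbit is stable}

For $\alpha\in(0,1]$, the nonlinearity $\alpha\varphi$ satisfies Assumption~\ref{as:phi}, so Steps 1--3 apply to it. Let $\mathcal S$ be the set of $\alpha\in(0,1]$ for which there is a periodic orbit with $\mu>1$. Hyperbolic orbits persist, so $\mathcal S$ is open in $(0,1]$. Suppose that it is nonempty. Then $\alpha_*:=\inf\mathcal S$ does not belong to $\mathcal S$. Take $\alpha_l\to\alpha_*$ in $\mathcal S$ and periodic solutions $x_l$ with $\mu>1$. Shift time so that $|x_l(0)|=\min_t|x_l(t)|$. These solutions are uniformly bounded, so along a subsequence $x_l(0)\to x_*$.

\emph{Case $x_*\ne0$.} For $\alpha=\alpha_*$, the trajectory through $x_*$ stays at distance at least $|x_*|$ from the origin. Hence $\alpha_*>0$, and by Lemma~\ref{lem:plane} its limit set contains a periodic orbit $\Gamma$. This orbit is exponentially stable because $\alpha_*\notin\mathcal S$. Its return map is a contraction in a suitable norm on a small ball, uniformly for $\alpha$ near $\alpha_*$. So, for such $\alpha$, the only periodic orbit that meets a fixed neighborhood of $\Gamma$ is the stable continuation of $\Gamma$. But $x_l$ meets this neighborhood for large $l$, a contradiction.

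\emph{Case $x_*=0$.} Let $J_*$ be the Jacobian at the origin for $\alpha=\alpha_*$, with subspaces $E_*$ and $F_*$. Let $\psi_l$ be the adjoint solutions from Step 3, scaled so that $|\psi_l(0)|=1$. Along a subsequence, $x_l/|x_l(0)|\to z$ and $\psi_l\to\psi\ne0$ in $C^1$ on compact intervals, where $\dot z=J_*z$ and $\dot\psi=-\psi J_*$.

We have $|z(t)|\ge1$ for all $t$, and $V(z(t))\le0$ by Lemma~\ref{lem:plane}. A nonzero component of $z$ in $F_*$ would dominate as $t\to-\infty$ and make $V$ positive. So $z\in E_*$. Since $|z|\ge1$ on $\R$, the dominant eigenvalues are neither both stable nor both unstable. They are therefore $\pm\mathrm{j}\omega$, and $\dot z,z$ is a basis of $E_*$.

The form $\psi\mapsto\psi X^{-1}\psi^\top$ is negative definite on the annihilator of any $F$ and positive definite on the annihilator of any $E$. Indeed, $X^{-1}\psi^\top$ then lies in the $X$-orthogonal complement of a maximal definite subspace. Hence $\psi(t)X^{-1}\psi(t)^\top\le0$ for all $t$. A nonzero component of $\psi$ in the annihilator of $E_*$ would dominate as $t\to+\infty$ and violate this. So $\psi$ annihilates $F_*$.

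By \eqref{eq:H} and $|\eta_i|\le|H_i|$, we have $h(x)=x+o(|x|)$ uniformly in $\alpha$. Passing to the limit in $\psi_l\dot x_l=0$, in \eqref{eq:orient} and in $\psi_lh(x_l)<0$ gives
\[
\psi\dot z=0,\qquad\psi\cN_1\dot z\ge0,\qquad\psi z\le0 .
\]
Put $c:=1-d_1\alpha_*\varphi_1'(0)>0$. From \eqref{eq:ids2}, $\dot z=J_*z$ and $z=-J_*\dot z/\omega^2$, we obtain
\[
\det\begin{bmatrix}\cC_1\dot z&\cC_1z\end{bmatrix}
=\kappa_1c\,\big((k_1\dot z)^2/\omega^2+(k_1z)^2\big)\ge0 .
\]
These signs contradict \eqref{eq:sign} with $\xi_1=\dot z$ and $\xi_2=z$. Hence $\mathcal S$ is empty.

\subsection*{Step 5: global behavior}

A trajectory whose limit set contains an exponentially stable equilibrium or periodic orbit converges to it, and the basins of such sets are open. Let $P$ be the dominant projection of $J_0$, with its range identified with $\R^2$. By Lemma~\ref{lem:plane}, $|x|\le c|Px|$ on $\cA$. So along trajectories in $\cA$, the vector $p=Px$ satisfies
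\begin{equation}\label{eq:p}
\dot p=J_0p+o(|p|).
\end{equation}

\emph{Stable dominant pair.} By Lemma~\ref{lem:plane} and Step 4, $\R^n$ is the disjoint union of the basins of the origin and of the periodic orbits. Since $\R^n$ is connected, it equals the basin of the origin.

\emph{Imaginary dominant pair.} A periodic orbit would persist for $\alpha\varphi$ with $\alpha<1$ close to $1$. By \eqref{eq:trace}, that loop has a stable dominant pair, which contradicts the previous case. So there is no periodic orbit.

Suppose that $\cA$ contains a nonzero trajectory. By Lemma~\ref{lem:plane}, both its limit sets contain the origin. In coordinates where $J_0$ generates a rotation, \eqref{eq:p} shows that in a small disc the polar angle of $p$ increases at a rate close to $\omega$, while $\ln|p|$ changes slowly. So $p$ makes a full turn inside the disc, between two distinct points of one ray. This arc and the segment joining its ends form a Jordan curve around the origin. The trajectory can cross this curve only through the segment, and only in one direction. One of its two half-trajectories therefore stays outside, a contradiction. Thus $\cA=\{0\}$, which completes (i).

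\emph{Unstable dominant pair.} The origin is hyperbolic, and its stable manifold $W^s$ has dimension $n-2$. By \eqref{eq:p}, a suitable Euclidean norm of $p$ increases whenever it is small and nonzero. So no nonzero trajectory in $\cA$ accumulates at the origin in forward time. Together with Lemma~\ref{lem:plane}, this shows that
\begin{equation}\label{eq:alt}
\text{a nonempty compact invariant set equals $\{0\}$ or contains a periodic orbit.}
\end{equation}
Hence $\R^n\setminus W^s$ is the disjoint union of the open basins of the periodic orbits.

This set is nonempty and connected. Indeed, $W^s$ is a countable union of $C^1$ discs of dimension $n-2$. The lines that join a given point outside $W^s$ to points of $W^s$ therefore cover a null set. So any two points outside $W^s$ are joined outside $W^s$ by a broken line through almost any third point. There is thus exactly one basin, and exactly one periodic orbit. The zeros of $u_i$ were counted in Step 3. \qed

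\section{Proofs of Theorem~\ref{thm:lmi} and Its Corollaries}\label{app:lmi}

\emph{Theorem~\ref{thm:lmi}.} Inequality \eqref{eq:couple} says that, for all $z\in\R^n$ and $a\in\R^2$,
\begin{equation}\label{eq:form}
2a^\top\cC_iz+z^\top X_iz-(\cB_ia-z)^\top Y_i(\cB_ia-z)\ge a^\top R_ia .
\end{equation}
Take $z=\Pi(t)\cB_ia$. Then $z\in E(t)$ and $\cB_ia-z\in F(t)$. By Lemma~\ref{lem:split}, applied to $X_i$ and to $Y_i$, the left side is at most $2a^\top\cC_i\Pi(t)\cB_ia$.

\emph{Corollary~\ref{cor:planar}.} Drop the channel index, take $\kappa=1$, and put $J=J(\overline\theta)$. Since $\det J>0$ and $J$ is not Hurwitz, both $\tr J$ and $\tr J^{-1}=\tr J/\det J$ are nonnegative. Both $\tr A$ and $\tr A^{-1}$ are negative, and
\[
\tr J=\tr A+\overline\theta\,kb,\qquad
\tr J^{-1}=\tr A^{-1}-\frac{\overline\theta\,kA^{-2}b}{1-d\overline\theta}.
\]
Hence $\He(\cC\cB)=2\diag(kb,-kA^{-2}b)\succ0$. For large rates, $X=-\epsilon I$ and $Y=-\epsilon^{-1}I$ are certificates. With $z'=\cB a-z$, the left side of \eqref{eq:form} becomes
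\[
2a^\top\cC\cB a-2a^\top\cC z'-\epsilon|\cB a-z'|^2+\epsilon^{-1}|z'|^2 .
\]
This form is positive definite in $(a,z')$ for small $\epsilon>0$. So \eqref{eq:form} holds for a small $R\succ0$.

\emph{Corollary~\ref{cor:syn}.} The upper left block of \eqref{eq:circle} and the Lyapunov inertia theorem show that $X$ has inertia $2$. Evaluate \eqref{eq:circle} at $(\xi,w)$ with $\xi\ne0$, $w=\diag(\theta)K\xi$ and $\theta\in\Theta$:
\[
2\xi^\top X(J(\theta)+\gamma I)\xi+2w^\top T\big(\diag(\overline\theta)K\xi-w\big)<0 .
\]
The second term is nonnegative, so $X_i$ and $Y_i$ are certificates. By Theorem~\ref{thm:lmi}, $2k_i\Pi b_i\ge(R_i)_{11}$ on $\Theta$. Integrating \eqref{eq:trace} from $0$ to $\overline\theta$ and using \eqref{eq:unst} gives $s_1+s_2>0$ for $J_0$. Theorem~\ref{thm:main}(ii) applies. \qed

\section{Proof of Theorem~\ref{thm:obs}}\label{app:obs}

With $e=\hat x-x$, the closed loop is
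\[
\dot x=Ax+B\big(\varphi(K(x+e))+K_{\rm pre}e\big),\qquad\dot e=(A_0+LC)e .
\]
All trajectories are bounded and $e\to0$. Let $\Gamma$ be the periodic orbit of \eqref{eq:loop}. The Jacobian is block triangular. Hence $\Gamma\times\{0\}$ is exponentially stable, and the origin is hyperbolic with exactly two unstable eigenvalues. Each limit set has the form $Z\times\{0\}$, where $Z$ is a nonempty compact invariant set of \eqref{eq:loop}. By \eqref{eq:alt}, either $Z=\{0\}$ or $Z\supset\Gamma$. In the first case the trajectory lies in the stable manifold of the origin. In the second it converges to $\Gamma\times\{0\}$. \qed

\section{Proof of Theorem~\ref{thm:net}}\label{app:net}

Put $S:=\diag(\omega_i^2)+\gamma\cL\succ0$. The damping matrix $\diag(\delta_i)+\cL$ is also positive definite, so $A$ is Hurwitz. In the coordinates $(q,\dot q)$,
\[
b_i=\begin{bmatrix}0\\e_i\end{bmatrix},\quad
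A^{-1}b_i=\begin{bmatrix}-S^{-1}e_i\\0\end{bmatrix},\quad
k_i=\begin{bmatrix}0&e_i^\top\end{bmatrix},\quad
k_iA^{-1}=\begin{bmatrix}e_i^\top&0\end{bmatrix}.
\]
Thus Assumption~\ref{as:lin} holds with all $d_i=0$. We verify \eqref{eq:gm} with $\kappa_i=1$. With $\xi=(y,\dot y)$, and $\theta_i=0$ for agents that are not actuated, \eqref{eq:var} reads
\begin{equation}\label{eq:y}
\ddot y+\cL(\dot y+\gamma y)=\zeta,\qquad\zeta_i:=(\theta_i(t)-\delta_i)\dot y_i-\omega_i^2y_i .
\end{equation}
We will use $|\theta_i-\delta_i|\le\ell$, $\omega_i^2\le\ell\omega$, $\omega\le\ell\le\gamma/8$ and $\lambda_2\ge40\gamma$. With $w:=\dot y+\gamma y$, we have
\begin{equation}\label{eq:w}
\dot w=-\cL w+\zeta+\gamma\dot y,\qquad
\dot y=-\gamma y+w,\qquad
\frac{d}{dt}(\cL y+\dot y)=-\gamma(\cL y+\dot y)+\zeta+\gamma\dot y .
\end{equation}

\subsection*{Step 1: a dominance certificate}

For $z\in\R^N$, let $\av z$ be its mean, $z_\perp$ its deviation from the mean, and $\|z\|^2:=\frac1N\sum_iz_i^2$. Define
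\[
p:=(\av{\dot y},-\omega\av y)^\top,\qquad\rho:=|p|,\qquad\sigma^2:=\|w_\perp\|^2+\gamma^2\|y_\perp\|^2 .
\]
Split $\zeta=\zeta'+\zeta''$ into the contributions of the means and of the deviations of $y$ and $\dot y$. Then $|\zeta_i'|\le\sqrt2\ell\rho$ and $\|\zeta''\|\le\ell(\|w_\perp\|+(\gamma+\omega)\|y_\perp\|)\le2\ell\sigma$. Averaging \eqref{eq:y} gives
\begin{equation}\label{eq:mean}
\dot p=\begin{bmatrix}\av{\theta-\delta}&\omega\\-\omega&0\end{bmatrix}p+\begin{bmatrix}\av{\zeta''}\\0\end{bmatrix}.
\end{equation}
In the derivative of $\sigma^2$ along \eqref{eq:w}, the cross terms in $w_\perp$ and $y_\perp$ cancel. Hence
\[
\rho\dot\rho\ge-\ell\rho^2-2\ell\rho\sigma,\qquad
\sigma\dot\sigma\le-\gamma\sigma^2+2\ell\sigma(\rho+\sigma).
\]
The form $V:=\sigma^2-\rho^2$ has inertia $2$ and satisfies
\[
\tfrac12\dot V+4\ell V\le-\ell(2\sigma^2-4\rho\sigma+3\rho^2).
\]
The right side is negative definite, so $V$ is a certificate.

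\subsection*{Step 2: componentwise bounds on the dominant plane}

Fix a gain signal and a nonzero solution in $E$. It satisfies $\sigma<\rho$, so $\dot\rho\ge-3\ell\rho$. Therefore $\rho(t-s)\le e^{\gamma s/2}\rho(t)$ for $s\ge0$. The number
\[
\epsilon:=\sup_t\frac{\osc\dot y+\gamma\osc y}{\rho}
\]
is finite, and $|\zeta_i''|\le\ell\epsilon\rho$. Thus $\osc(\zeta+\gamma\dot y)\le\gamma c\rho$ with $c:=(\sqrt2+5\epsilon)/4$.

The matrices $e^{-s\cL}$ are stochastic, so $\osc(e^{-s\cL}z)\le e^{1-s/\tau}\osc z$. Apply variation of constants from $-\infty$ to the three equations in \eqref{eq:w}. The boundary terms vanish by the growth bound on $\rho$, and we obtain
\[
\osc w\le\frac{e\gamma\tau c}{1-\gamma\tau/2}\,\rho\le2.8\,\gamma\tau c\rho,\qquad
\gamma\osc y\le5.6\,\gamma\tau c\rho,\qquad
\osc(\cL y+\dot y)\le2c\rho .
\]
Since $\dot y=w-\gamma y$, it follows that $\epsilon\le14\gamma\tau c\le0.35\,c$. Solving for $\epsilon$ gives $\epsilon\le\frac14$, and then $c\le\frac23$. In summary,
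\begin{equation}\label{eq:eps}
\epsilon\le10\gamma\tau\le\tfrac14,\qquad\osc(\cL y)\le\tfrac{19}{12}\rho .
\end{equation}

\subsection*{Step 3: gain monotonicity}

The adjoint solutions are $\psi=[\chi^\top S\ \ \dot\chi^\top]$, where $\chi(-t)$ solves \eqref{eq:y} for the reversed signal $\theta(-t)$. This follows by differentiating $\psi\xi$. A backward shift by one period multiplies $\psi$ on the right by the monodromy matrix. So the adjoint solutions that annihilate $F$ correspond to the dominant solutions for the reversed signal. Step 2 therefore applies to them, with $p^*:=(\av{\dot\chi},-\omega\av\chi)^\top$ in place of $p$.

At a fixed time, use $p$ as a coordinate on $E$ and $p^*$ as a coordinate on the annihilator of $F$. With $W:=\diag(1,\omega)$, define $2\times2$ matrices $Q_i$, $Q_i^*$ and $G$ by
\begin{gather*}
W\cC_i\xi=(\dot y_i,-\omega y_i)^\top=Q_ip,\qquad
\psi\cB_iW=(\dot\chi_i,-\omega\chi_i)=(Q_i^*p^*)^\top,\\
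\frac1N\psi\xi=\frac1N\sum_i\big(\dot\chi_i\dot y_i+\omega_i^2\chi_iy_i+\gamma\chi_i(\cL y)_i\big)=p^{*\top}Gp .
\end{gather*}
By \eqref{eq:eps}, $|Q_i-I|\le\frac14$ and $|Q_i^*-I|\le\frac14$.

To estimate $G$, note that the covariance of two vectors $z,z'$ is at most $\frac14\osc z\osc z'$ in modulus. We apply this to the first and third terms, using $\av{\cL y}=0$. For the second term we use $\omega|y_i-\av y|\le|p|/32$ and the same bound for $\chi$. This gives
\[
|G-I|\le\frac1{64}+\Big(\frac2{32}+\frac1{32^2}\Big)+\frac{19}{192}<\frac15 .
\]
In these coordinates the dominant projection satisfies $N\,W\cC_i\Pi\cB_iW=Q_iG^{-1}Q_i^{*\top}$. Each of the three factors is within $\frac14$ of the identity, so their product is within $(5/4)^3-1<1$ of it. Its symmetric part is therefore positive definite, which proves \eqref{eq:gm}.

Finally, take the constant signal $\theta=\overline\theta$. On $E$, the term $\av{\zeta''}$ in \eqref{eq:mean} is a linear function of $p$ with norm at most $10\ell\gamma\tau$. Taking the trace gives $|s_1+s_2-\Delta|\le10\ell\gamma\tau$. The remaining claims follow from Theorem~\ref{thm:main}. \qed

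\end{document}
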